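# A SUBCUBIC ALGORITHM FOR THE ON-LINE MULTIPLE-ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Suppose m men arrive one at a time, each qualified for some of n tasks, and each task yields a concave function of the number of men working on it. Walkup and MacLaren showed that one transfer per arrival keeps the total output maximal. Their procedure for finding the transfers takes cubic time when m and n are comparable and the qualifications are dense.

A randomized algorithm is given which finds all m transfers, each before the next man is seen, in total time $O(mn+m^{2.80})$. It applies to arbitrary concave outputs. It is correct with high probability, provided the problem is fixed independently of its random choices. The algorithm uses fast matrix multiplication, and a reduction from triangle detection indicates why this is hard to avoid.

## §1. INTRODUCTION

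Walkup and MacLaren [17] showed that an optimal assignment of $k-1$ men can be turned into an optimal assignment of $k$ men by a single transfer, in which the newcomer displaces a second man, who displaces a third, and so on. They find each transfer by a fresh search of the qualification matrix. With $m$ and $n$ of order $N$, the whole sequence of optimal assignments costs $O(N^3)$.

Later work has improved this bound for restricted versions of the question. One optimal assignment can be found in time $N^{2+o(1)}$ by minimum-cost flow when the data are polynomially bounded integers [7], but repeating this for every $k$ is again cubic. For the simple assignment problem, in which all tasks have equal value and take one man each, Bosek, Leniowski, Sankowski and Zych [5] handle all arrivals in time $O(N^{2.5})$; see also [3]. Their search may stop at any vacant task, whereas here it must reach the best one. Sankowski [14] maintains the size of a maximum matching in subquadratic time per edge change, without the matching itself. Van den Brand, Kumar and Zhang [6, Theorem A.1] maintain the matching itself in quadratic time per change. When edges arrive instead of men, Dahlgaard [8] rules out total time $O(N^{3-\varepsilon})$ under the on-line matrix–vector conjecture. We know of no earlier $O(N^{3-\varepsilon})$ method for producing the transfers of [17], even with all the men known in advance.

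In §2 we state the problem and prove a lemma for shortening lists of qualifications. In §3 we give the algorithm and show that it takes time $O(mn+m^{\omega+1/\omega}\log m)$, where $\omega$ is an admissible exponent for matrix multiplication. It divides the vacancies into windows by value and keeps, for each window, short lists that suffice for the transfers ending there. In §4 we discuss two special cases and the reduction from triangle detection.

Several tools are borrowed. The existence of short lists is essentially the theorem of Bondy and Welsh [4] that a transversal matroid has a presentation by cocircuits; our concern is to find them quickly. Testing for matchings by random determinants is due to Lovász [12]. The recursion in Lemma 3 is of the kind used by Mucha and Sankowski [13] and Harvey [9], and the sampling in Lemma 4 follows Karger [11].

## §2. DEFINITIONS AND PRELIMINARIES

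THE PROBLEM, $[Q,f_i]$. Let $Q$ be an $n\times m$ (0,1)-matrix with no zero column, where $q_{ij}=1$ means that man $j$ qualifies for task $i$. Let $f_1,\dots,f_n$ be real functions on $\{0,\dots,m\}$ with nonincreasing increments
$$g_i(t)=f_i(t)-f_i(t-1).$$
An *assignment* of the first $k$ men puts each on a task for which he qualifies. It is *optimal* if it maximizes $\sum_i f_i(r_i)$, where $r_i$ is the number of men on task $i$.

THE TRANSFER. Given an assignment of the first $k-1$ men, a *transfer* along distinct tasks $i_1,\dots,i_h$ puts man $k$ on $i_1$ and moves one earlier man from $i_t$ to $i_{t+1}$ for each $t<h$, respecting qualifications. Its *gain* is $g_b(r_b+1)$, where $b=i_h$.

We use the following result, which is Lemma 4 and Theorem 1 of [17] with the auxiliary task removed.

LEMMA 1. A transfer of maximum gain, applied to an optimal assignment of the first $k-1$ men, gives an optimal assignment of the first $k$ men.

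We suppose that $m$ and $n$ are known and that column $k$ of $Q$ is revealed at step $k$. Evaluating an increment, comparing two increments, and arithmetic on $O(\log(m+n))$ bits each take unit time.

THE SLOTS. Put $g_i(t)=g_i(m)$ for $m<t\le 2m$. A *slot* is a pair $(i,t)$ with $1\le t\le 2m$. Order the slots by decreasing $g_i(t)$, breaking ties lexicographically. We write $\sigma<\tau$, and call $\sigma$ *better*, if $\sigma$ comes first. By concavity, $(i,t)<(i,t+1)$. A man is *adjacent* to every slot of every task for which he qualifies. An assignment is represented by a matching of the men to adjacent slots, and each slot is accordingly *occupied* or *free*.

THE LABELS. Draw an arc from each occupied slot to every slot adjacent to its occupant. The *label* $\lambda(\tau)$ is the best free slot reachable from $\tau$. It exists because every task has a free slot. A free slot is its own label, and
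$$\lambda(\tau)\le\lambda(\tau')\quad\text{for every arc }\tau\to\tau'. \tag{1}$$
The label $\lambda(j)$ of a man is the best label of a slot adjacent to him. For a man already placed, this is the label of his own slot.

A *move* for man $k$ takes a path $\tau_1,\dots,\tau_h$ with $\tau_1$ adjacent to $k$ and $\tau_h=\lambda(k)$. It puts $k$ in $\tau_1$ and shifts each occupant to the next slot. If $\tau_a$ and $\tau_b$, $a<b$, belong to the same task, we first delete $\tau_a,\dots,\tau_{b-1}$. Thus a move is a transfer.

The free slots reachable from man $k$ are exactly the free slots of the tasks at which a transfer can end. The best of them is the first free slot of its task. Hence the occupied slots of each task always form an initial segment, and every move has maximum gain. By Lemma 1, it suffices to make a move for each man in turn.

LEMMA 2. (a) Suppose a set of men is matched onto a set $S$ of slots by $M$, and onto $S-\tau+\sigma$ by $M'$, where $\tau\in S$ and $\sigma\notin S$. Repeatedly passing from a man's slot in $M$ to his slot in $M'$ leads from $\tau$ to $\sigma$.

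(b) The occupied set and all labels after $k$ moves are independent of the paths chosen.

(c) A move ending at $\sigma$ improves no label, and changes only labels that were equal to $\sigma$.

Proof. The map in (a) is a bijection from $S$ to $S-\tau+\sigma$. Since $\tau$ is not in its image, the iterates of $\tau$ do not repeat, and so they end at $\sigma$.

By (a), and by shifting occupants for the converse, an occupied slot $\tau$ reaches a free slot $\sigma$ exactly when the men can be matched onto $S-\tau+\sigma$, where $S$ is the occupied set. Thus $S$ and the qualifications determine all labels. The next move adds $\lambda(k)$ to $S$, so (b) follows by induction.

For (c), every slot on the path and every man moved, including the newcomer, has old label $\sigma$. Therefore the old labels satisfy (1) on the new arcs as well, and no slot can reach a free slot better than its old label. A slot with old label $\sigma'\ne\sigma$ had a path to $\sigma'$ on which all labels were $\sigma'$. The move does not touch that path. The statement for men follows. ∎

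Fix $\omega$, $2<\omega\le3$, such that $s\times s$ matrices over prime fields can be multiplied in $O(s^\omega)$ operations. One may take $\omega=2.372$ [2]. Inverses, kernels, maximal independent sets of rows, and solutions of linear systems can be computed within the same bound [10].

LEMMA 3. Let $P$ be an $s\times s$ matrix. In $O(s^\omega)$ operations one can choose, for each $j$, either row $j$ of $P$ or row $j$ of $I-P$ so that the chosen rows form a nonsingular matrix.

Proof. For $s=1$, one of $P$ and $1-P$ is nonzero. Otherwise divide the indices into halves and apply the procedure to the leading block $P_{11}$. This selects upper rows $(R_{11}\ R_{12})$ with $R_{11}$ nonsingular. Now apply it to
$$P'=P_{22}-P_{21}R_{11}^{-1}R_{12}.$$
Eliminating the first block of columns by the selected upper rows turns the lower rows of $P$ into $P'$, and the lower rows of $I-P$ into $I-P'$. Hence the two selections together are nonsingular. The cost satisfies $T(s)\le T(\lfloor s/2\rfloor)+T(\lceil s/2\rceil)+O(s^\omega)$. ∎

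Now fix a positive integer $\gamma$, and let $F$ be a field of prime order $p$, where $m^{\gamma+3}\le p\le 2m^{\gamma+3}$. The next lemma is the means of shortening lists.

LEMMA 4. Let $|\Sigma|\le2m$, $1\le B\le s\le m$, and $0\le d<4B$. Let $L$ be the kernel of a given surjective linear map $\theta:F^\Sigma\to F^{s+d}$. Let $a_1,\dots,a_s\in F^\Sigma$ be independent modulo $L$, and put $L'=L+\operatorname{span}(a_1,\dots,a_s)$. With failure probability $O(m^{-\gamma})$, and in time
$$O\big((ms^{\omega-1}+sB^\omega)\log m\big), \tag{2}$$
one can find a surjective map $\psi:F^\Sigma\to F^d$ with kernel $L'$, and a basis $a'_1,\dots,a'_s$ of $L'$ modulo $L$, such that
$$\operatorname{supp}a'_j\subseteq\operatorname{supp}a_j,\qquad |\operatorname{supp}a'_j|\le d+1.$$

Proof. A matrix product with one dimension $O(m)$ and two dimensions $O(s)$ costs $O(ms^{\omega-1})$. Call this a *long product*.

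Compute the vectors $\theta(a_j)$, complete them to a basis of $F^{s+d}$, and express $\theta$ in that basis. Its first $s$ coordinates give a map $\pi$ with $\pi(L)=0$ and $\pi(a_j)=e_j$. Its last $d$ coordinates give $\psi$. This takes two long products and $O(s^\omega)$ further operations. Write $\psi_\tau=\psi(e_\tau)$ for $\tau\in\Sigma$.

We first find, for each $j$, a set $U_j\subseteq\operatorname{supp}a_j$ whose vectors $\psi_\tau$ form a basis for the span of $\{\psi_\tau:\tau\in\operatorname{supp}a_j\}$. Start with $U_j$ empty. At any time let $V_j$ consist of those $\tau\in\operatorname{supp}a_j$ for which $\psi_\tau$ is outside the span belonging to $U_j$.

In each round, choose for each $j$ a uniformly random linear functional $y_j$ vanishing on that span. One long product gives all the numbers $y_j(\psi_\tau)$. Their nonzero positions identify $V_j$, each member being missed with probability $1/p$. If $V_j$ is nonempty, draw $2d$ independent uniform samples from it, and replace $U_j$ by a basis chosen from $U_j$ and the samples. Apart from the long product and the scan of its entries, a round costs $O(B^\omega)$ for each $j$.

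Among $2d+1$ vectors in $F^d$, at most $d$ lie outside the span of the others. By symmetry, a further sample would therefore lie outside the new span with probability at most $d/(2d+1)<1/2$. So, when the $V_j$ are identified exactly, each round at least halves their expected sizes. After $\lceil(\gamma+2)\log_2m\rceil+1$ rounds, all are empty except with probability $m^{-\gamma}$. The probability of any misidentification is $O(m^2\log m/p)=O(m^{-\gamma})$.

We now maintain a basis $v_1,\dots,v_s$ of $L'$ modulo $L$, with $\operatorname{supp}v_j\subseteq\operatorname{supp}a_j$, starting from $v_j=a_j$. Suppose $v_j$ has $t_j$ nonzero coordinates outside $U_j$. Let $h_j$ agree with $v_j$ on $\lfloor t_j/2\rfloor$ of them and vanish elsewhere. Compute all $\psi(h_j)$ by a long product. By the choice of $U_j$, we can find $u_j$ supported on $U_j$ with $\psi(u_j)=\psi(h_j)$, at cost $O(B^\omega)$. Put
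$$v_j^0=h_j-u_j,\qquad v_j^1=v_j-v_j^0.$$
Both vectors lie in $\ker\psi=L'$ and are supported within $\operatorname{supp}a_j$. Each has at most $\lceil t_j/2\rceil$ nonzero coordinates outside $U_j$.

Applying $\pi$ by long products and inverting one $s\times s$ matrix, find $P$ such that $v_j^0\equiv\sum_iP_{ji}v_i\pmod L$. The corresponding matrix for the $v_j^1$ is $I-P$. By Lemma 3, we can replace every $v_j$ by one of $v_j^0,v_j^1$ and still have a basis modulo $L$. After $\lceil\log_2 2m\rceil$ such rounds, $t_j\le1$ for every $j$. Since $|U_j|\le d$, the lemma follows. ∎

## §3. THE ALGORITHM

Put
$$B=\max\{2,\lceil m^{1-1/\omega}\rceil\}. \tag{3}$$
Three devices are needed to state the algorithm. The first reduces the $2mn$ slots to $2m$ without knowledge of future arrivals.

THE RESERVATIONS. A man *reserves* a slot when he arrives, and again whenever his reserved slot becomes occupied. He always chooses the best adjacent slot that has never been reserved. That slot is *open* from then on, and we say that he opened it. Reservations place no restriction on moves.

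Every slot adjacent to a man and better than his reservation is open. Since his reservation is free, his best free adjacent slot is open. Applying this to the last man on a path shows that the label of every man and of every occupied slot is open. Consequently all occupied slots are open.

Each step opens two slots, one for the newcomer and one for the man whose reservation is filled. At most $2m$ slots are thus opened, and a reservation is always possible. The open slots of each task form an initial segment, so a reservation takes time $O(n)$. Opening a slot changes no label.

THE WINDOWS. The ordered set of slots is divided into intervals called *windows*. Initially there is one. At the end of each step, any window containing at least $2B$ open slots, occupied or not, is discarded. It is replaced by two new windows, each containing $B$ or $B+1$ of these slots. Thus a window never contains more than $2B+1$ open slots, and $O(m/B)$ windows are ever created.

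A man or an open slot *resides* in $W$ if its label lies in $W$. Let $K_W$ and $\Sigma_W$ be the sets of men and of open slots that have resided in $W$ since its creation. A newcomer is entered in $K_W$, for the window containing the end of his move, as that move is made. By Lemma 2(c), a man or slot that leaves a window never returns to it. A man is *exempt* in $W$ if he has opened a slot of $W$.

By Lemma 2(b), the reservations, the windows, and the sets $K_W$ and $\Sigma_W$ are determined by $[Q,f_i]$ alone.

LEMMA 5. (a) At most $2B+1$ men are exempt in $W$, and $\Sigma_W$ contains at most $2B+1$ free slots. Both numbers are less than $2B$ at the end of a step.

(b) A man who is not exempt when he enters $K_W$ never becomes exempt in $W$. He is adjacent to no slot that enters $\Sigma_W$ later.

(c) There is a matching $M_W$ of $K_W$ onto the occupied slots of $\Sigma_W$ which gives each resident man his present slot and matches former residents with former residents.

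Proof. Each open slot was opened by one man, and a free slot in $\Sigma_W$ is an open slot of $W$. This gives (a).

For (b), consider man $j$ when he enters, or just before the move if he enters as the newcomer. His label is in $W$. His reservation is no better than his label and is not in $W$, so it lies beyond $W$. His later reservations are worse still.

Let $\tau$ be adjacent to $j$ and not then in $\Sigma_W$. If $\tau$ is open, its label is at least $\lambda(j)$ and is not in $W$. If it is not open, it is its own label and is worse than the reservation of $j$. In either case its label lies beyond $W$, and remains there by Lemma 2(c).

For (c), a placed man and his slot have the same label, so the present matching serves when $W$ is created. A move ending at $\sigma\in W$ adds the newcomer and $\sigma$ to this matching and rearranges only residents of $W$. When labels change, men enter and leave windows together with their slots. Let each man who leaves keep in $M_W$ the slot with which he left. ∎

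THE LISTS. For each adjacent pair of a man $j$ and a slot $\tau$, let $x_{j\tau}$ be an independent uniform element of $F$, drawn when first needed. Put $x_{j\tau}=0$ for other pairs. In window $W$, a man $j\in K_W$ has the row
$$a_j=(x_{j\tau})_{\tau\in\Sigma_W}.$$
By Lemma 5(b), the row of a nonexempt man acquires only zeros as $\Sigma_W$ grows.

A nonexempt member of $K_W$ is at first *pending*, and may later be *compressed*. A compressed man has a second row $a'_j$, supported within $\operatorname{supp}a_j$ and having at most $4B$ nonzero entries. We maintain
$$\operatorname{span}\{a'_j:j\text{ compressed}\}=\operatorname{span}\{a_j:j\text{ compressed}\}=:L_W, \tag{4}$$
together with a surjective linear map whose kernel is $L_W$. This map is understood to be extended by the identity on coordinates added since the last compression. In a new window, $L_W=0$.

The *list* of a compressed man is $\operatorname{supp}a'_j$. The list of an exempt or pending man consists of all adjacent slots in $\Sigma_W$, and is read from $Q$ when needed. A *listed arc* of $W$ goes from the present slot of a man in $K_W$ to a slot on his list. Every listed arc is an arc in the sense of §2.

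The algorithm stores the labels of all open slots. A newly opened slot is its own label and is entered at once in its window. Step $k$ is as follows.

1. Man $k$ reserves a slot. From the stored labels, find $\sigma=\lambda(k)$ and an adjacent open slot $\tau$ with this label. Let $W$ be the window containing $\sigma$.

2. Find a path from $\tau$ to $\sigma$ along listed arcs of $W$. Remove repetitions of tasks, make and report the move, and enter $k$ in $K_W$.

3. The man who had reserved $\sigma$ reserves again.

4. Let $R$ be the set of open slots whose labels before the move lay in $W$, and erase their labels. Take the free slots of $R$ in order, best first. From each, search backward along listed arcs through unlabeled slots of $R$, giving that free slot as label to itself and to every slot found. Let $J$ be the set left unlabeled.

5. For each slot of $J$, find the best label, if any, of an open slot outside $J$ adjacent to its occupant. Propagate these values backward within $J$, best first, using all arcs. Enter the slots of $J$ and their occupants in their new windows.

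6. Split the windows with at least $2B$ open slots. Then, in each window with at least $B$ pending men, compress all of them by Lemma 4, with $L=L_W$.

To justify the searches we examine two kinds of *checkpoint*: the window $W$ of the current step just after operation 3, and each window at the end of a step. At a checkpoint, let $S_W$ be the set of occupied slots in $\Sigma_W$. Consider the determinants
$$\det(x_{j\tau'})_{j\in K_W,\ \tau'\in T},\qquad T=S_W\ \text{ or }\ T=S_W-\tau+\lambda(\tau), \tag{5}$$
where $\tau$ ranges over the occupied slots residing in $W$. Here labels and residence have their true values, as defined in §2.

LEMMA 6. With probability $1-O(m^3/p)$, all the determinants (5) are nonzero. If they are nonzero and (4) holds at a checkpoint, then every occupied slot residing in $W$ reaches its label by listed arcs through slots residing in $W$.

Proof. The matching $M_W$ takes $K_W$ onto $S_W$. All slots on a path from $\tau$ to $\lambda(\tau)$ have label $\lambda(\tau)$, so they reside in $W$. Shifting along this path matches $K_W$ onto $S_W-\tau+\lambda(\tau)$. Thus each determinant (5) is a nonzero polynomial of degree at most $m$ in the independent entries, and vanishes with probability at most $m/p$ [15].

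There are $O(m)$ such determinants per step, since a slot resides in only one window. Their row and column sets depend only on $[Q,f_i]$. The first assertion follows by a union bound.

For the second, take $T=S_W-\tau+\lambda(\tau)$. By (4), the determinant remains nonzero when each compressed row $a_j$ is replaced by $a'_j$. A nonzero term in its expansion gives a matching $M'$ of $K_W$ onto $T$ in which every man receives a slot on his list. Apply Lemma 2(a) to $M_W$ and $M'$ to obtain a sequence of slots from $\tau$ to $\lambda(\tau)$.

Suppose this sequence contains a former resident. Its partner in $M_W$ is a man whose label lies beyond $W$, so all his adjacent slots have labels beyond $W$. The next slot is therefore also a former resident, and so are all subsequent slots. This is impossible, since $\lambda(\tau)$ resides in $W$. Hence the sequence contains only residents. On these, $M_W$ is the present matching, so the sequence is a path of listed arcs. ∎

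THEOREM 1. Let $[Q,f_i]$ be a multiple-assignment problem with concave outputs, fixed independently of the algorithm's random choices. Let $c$ be any fixed positive integer, and take $\gamma=c+2$. With probability $1-O(m^{-c})$, the algorithm produces optimal assignments of the first $k$ men for all $k$, $1\le k\le m$. Each is obtained from its predecessor by one explicitly reported transfer, using only the first $k$ columns of $Q$. The total time is
$$O\big(mn+m^{\omega+1/\omega}\log m\big), \tag{6}$$
which is $O(mn+m^{2.80})$ for $\omega=2.372$.

Proof. Suppose the determinants (5) are nonzero and every use of Lemma 4 succeeds. We show by induction that each step makes a move, restores the true labels, and preserves (4).

Operation 1 finds $\lambda(k)$, because any adjacent slot that is not open is worse than the reservation of $k$. If $\tau$ is free, then $\tau=\sigma$. Otherwise the path needed in operation 2 exists by Lemma 6, applied at the end of the preceding step.

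By Lemma 2(c), no label outside $R$ changes, and no label in $R$ moves to an earlier window. Apply Lemma 6 after operation 3. Every slot of $R$ still residing in $W$ reaches its label by listed arcs within $R$. Since listed arcs are true arcs, operation 4 gives these slots their true labels and labels no others.

Thus $J$ consists of the occupied slots that leave $W$. A path from such a slot to its label first leaves $J$ at an open slot, whose label is already correct. Operation 5 therefore restores the remaining labels.

In operation 6, the determinant with $T=S_W$ shows that all the rows $a_j$ of $W$ are independent. The pending rows are consequently independent modulo $L_W$. Once they are included, the codimension $d$ is the number of free slots in $\Sigma_W$ plus the number of exempt men in $K_W$. By Lemma 5(a), $d<4B$. Lemma 4 applies and preserves (4). This completes the induction, and Lemma 1 gives optimality.

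Lemma 4 is used $O(m^2)$ times, with fresh random choices each time. The total probability of failure is therefore $O(m^3/p+m^{2-\gamma})=O(m^{-c})$. The prime $p$ can be found by random trials within the same error bound and in negligible time. A failed run is stopped if it exceeds the time allowed.

It remains to count operations. Reading columns and making reservations take $O(mn)$ in all. During operations 2 and 4, the window has $O(B)$ exempt or pending men, with lists of length at most $2m$. It has at most $m$ compressed men, with lists of length at most $4B$. The searches and routine bookkeeping thus cost $O(mB)$ per step.

Operation 5 costs $O(m|J|)$. Each slot of $J$ has an occupant who leaves $W$, and a man leaves a given window at most once. As there are $O(m/B)$ windows, this operation costs $O(m^3/B)$ in all.

The sizes of the batches compressed in one window sum to at most $m$. By (2), compression costs $O((m^\omega+mB^\omega)\log m)$ per window. The total time is therefore
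$$O\!\left(mn+m^2B+\frac{m^3}{B}+\frac mB\,(m^\omega+mB^\omega)\log m\right).$$
By (3), $B^\omega=O(m^{\omega-1})$ and $m/B\le m^{1/\omega}$, so the last two terms are within (6). So is $m^2B=O(m^{3-1/\omega})$, since $3-1/\omega\le\omega+1/\omega$ is equivalent to $(\omega-1)(\omega-2)\ge0$. Finally, $2.372+1/2.372<2.794$. ∎

The bound concerns total time, and a single step may be expensive. When $Q$ is sparse or the tasks are few, the direct search of [17] may still be faster.

## §4. TWO EXAMPLES

In the target-assignment problem treated in [17], the output is
$$f_i(t)=v_i\big[1-(1-p_i)^t\big],\qquad v_i\ge0,\quad 0\le p_i\le1.$$
There may be $mn$ different increments, but the reservations evaluate at most $n+2m$ of them. With $N$ targets and $N$ guns becoming available one at a time, Theorem 1 maintains an optimal allocation with high probability in total time $O(N^{2.80})$.

Consider next the problem with priorities and unit quotas,
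$$f_i(t)=c_i\min(t,1),\qquad c_i>0. \tag{7}$$
Keeping one man on each occupied task gives a maximum-weight matching in a bipartite graph with weights on the task side. Theorem 1 therefore maintains such a matching, with the same guarantees, as the vertices of the other side arrive. Already this case limits further improvement. The following reduction uses the pattern of the dynamic lower bounds in [1] and [8].

THEOREM 2. From a graph $G$ on $N$ vertices one can construct, in time $O(N^2)$, a problem of the form (7) with $m=n=4N$ whose optimal values for $k=1,\dots,m$ determine whether $G$ has a triangle.

Proof. For each vertex $v\in\{1,\dots,N\}$ take four tasks $\alpha_v,\beta_v,\zeta_v,\eta_v$, with priorities
$$c(\beta_v)=c(\zeta_v)=2N+1,\qquad c(\alpha_v)=2(N-v)+2,\qquad c(\eta_v)=2(N-v)+1.$$
Each task has its own man, denoted by a prime, who qualifies for it. In addition, whenever $v$ and $w$ are adjacent, $\eta'_v$ qualifies for $\beta_w$, $\beta'_v$ for $\zeta_w$, and $\zeta'_v$ for $\alpha_w$.

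The men $\beta'_v$ and $\zeta'_v$ arrive first, and putting each on his own task is optimal. The others arrive in the order $\eta'_1,\alpha'_1,\eta'_2,\alpha'_2,\dots$.

Suppose that, when $\eta'_u$ arrives, it is optimal for every earlier man to be on his own task. The two best vacant tasks are $\alpha_u$ and $\eta_u$, in that order. A transfer can end at $\alpha_u$ exactly when it passes through some $\beta_v$ and $\zeta_w$ with $u,v,w$ a triangle. In that case the optimal value rises by $c(\alpha_u)$, by Lemma 1. Otherwise it rises by $c(\eta_u)$, and putting $\eta'_u$ and then $\alpha'_u$ on their own tasks preserves the supposition. Hence $G$ has a triangle if and only if the arrival of some $\eta'_u$ raises the optimal value by $c(\alpha_u)$. ∎

No known algorithm for detecting triangles in dense graphs has an exponent below that of matrix multiplication. Moreover, a combinatorial $O(N^{3-\varepsilon})$ algorithm for that problem would give a combinatorial $O(N^{3-\varepsilon'})$ algorithm for Boolean matrix multiplication, for some $\varepsilon'>0$ [16]. By Theorem 2, both obstacles apply to the sequence of optimal assignments. Whether the exponent $\omega+1/\omega$ of Theorem 1 can be lowered to $\omega$ is left open.

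## REFERENCES

[1] A. Abboud and V. Vassilevska Williams, "Popular conjectures imply strong lower bounds for dynamic problems," *Proc. FOCS* (2014).

[2] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, "More asymmetry yields faster matrix multiplication," *Proc. SODA* (2025).

[3] A. Bernstein, J. Holm and E. Rotenberg, "Online bipartite matching with amortized $O(\log^2 n)$ replacements," *Journal of the ACM*, 66 (2019).

[4] J. A. Bondy and D. J. A. Welsh, "Some results on transversal matroids and constructions for identically self-dual matroids," *Quarterly Journal of Mathematics*, 22 (1971).

[5] B. Bosek, D. Leniowski, P. Sankowski and A. Zych, "Online bipartite matching in offline time," *Proc. FOCS* (2014).

[6] J. van den Brand, V. Kumar and D. J. Zhang, "Dynamic rank, basis, and matching," arXiv:2605.09917 (2026).

[7] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," *Proc. FOCS* (2022).

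[8] S. Dahlgaard, "On the hardness of partially dynamic graph problems and connections to diameter," *Proc. ICALP* (2016).

[9] N. J. A. Harvey, "Algebraic algorithms for matching and matroid problems," *SIAM Journal on Computing*, 39 (2009).

[10] O. H. Ibarra, S. Moran and R. Hui, "A generalization of the fast LUP matrix decomposition algorithm and applications," *Journal of Algorithms*, 3 (1982).

[11] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Mathematical Programming*, 82 (1998).

[12] L. Lovász, "On determinants, matchings, and random algorithms," *Fundamentals of Computation Theory* (1979).

[13] M. Mucha and P. Sankowski, "Maximum matchings via Gaussian elimination," *Proc. FOCS* (2004).

[14] P. Sankowski, "Faster dynamic matchings and vertex connectivity," *Proc. SODA* (2007).

[15] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *Journal of the ACM*, 27 (1980).

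[16] V. Vassilevska Williams and R. R. Williams, "Subcubic equivalences between path, matrix, and triangle problems," *Journal of the ACM*, 65 (2018).

[17] D. W. Walkup and M. D. MacLaren, "A multiple-assignment problem," Mathematical Note No. 347, Boeing Scientific Research Laboratories (1964).
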